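# Beyond O(1/K): A Differentially Private Accelerated Method of Multipliers for Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—For general convex objectives, differentially private ADMM converges at the rate $\mathcal O(1/K)$ in the number $K$ of iterations. The best private algorithms known to us need $\tilde{\mathcal O}(\min\{1/\alpha,d\})$ communication rounds to reach the optimal privacy error $\alpha$ in dimension $d$. We propose a private accelerated method of multipliers (PA-MM) whose whole transcript satisfies $\rho$-zero-concentrated differential privacy (zCDP) for a prescribed $\rho$. For arbitrary convex Lipschitz losses, its excess empirical risk is $\tilde{\mathcal O}(\sqrt d/K^2)$ plus a privacy term that is $\mathcal O(\alpha)$ when $d\ge\log K$. Neither smoothness nor strong convexity is assumed. Hence $\tilde{\mathcal O}(d^{1/4}\alpha^{-1/2})$ rounds suffice, a polynomial improvement when $d^{-3/2}\ll\alpha\ll d^{-1/2}$. For generalized linear losses, including the hinge loss, the rate is $\tilde{\mathcal O}(1/K^2)$ in every dimension. The price is matrix-valued messages and heavier local computation.**

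***Index Terms*—differential privacy, distributed machine learning, method of multipliers, nonsmooth convex optimization, round complexity**

## I. Introduction

Training data are often spread over institutions that cannot pool them. The alternating direction method of multipliers (ADMM) lets such agents learn a common model by solving local problems and exchanging the results. Every exchange takes time and reveals something about the local samples. It is therefore important to know how few exchanges suffice under differential privacy.

In [1], Ding et al. proposed PR-ADMM, which perturbs the iterates with Gaussian noise of decaying variance, and stated an $\mathcal O(1/K)$ rate for general convex objectives. However, combining Theorems 4 and 6 of [1] at a fixed privacy budget and penalty gives a noise term that grows like $K^2$. Other private versions of ADMM appear in [2], [3]. In [4], Lowy and Razaviyayn determined, up to logarithms and for a class of protocols, the optimal privacy error without a trusted server. For $N$ agents with $n$ samples each, and in terms of the zCDP budget $\rho$, its order is
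$$\alpha=\frac{\sqrt d}{n\sqrt{N\rho}}.$$
Later, Gao et al. [5] reached this error for nonsmooth losses in $\tilde{\mathcal O}(1/\alpha)$ rounds, which again corresponds to a $1/K$ rate. In [6], Salgia et al. used cutting planes and $\tilde{\mathcal O}(d)$ rounds. Without privacy, $1/K$ is optimal for black-box first-order procedures in sufficiently high dimension [7]. The nonprivate parallel methods of [8], [9] use $\tilde{\mathcal O}(d^{1/3}\alpha^{-2/3})$ rounds, which is never below $\min\{1/\alpha,d\}$.

In this paper, we go below these bounds without increasing the order of the privacy error. Our contributions are as follows.

- We propose PA-MM, in which each sample has its own multiplier and barrier, and the network takes noisy Newton steps.
- We prove the rate $\tilde{\mathcal O}(\sqrt\nu/K^2)$ when each loss depends on at most $\nu$ linear features of the model. One may always take $\nu=d$, and $\nu=1$ for generalized linear losses.
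- We let each sample increase its proximal weight in proportion to the energy it dissipates. This bounds the total variation of its Hessian on every transcript, so the Newton matrices can be tracked privately.

Several ingredients are borrowed. The proximal method of multipliers is due to Rockafellar [10], and was combined with barriers in [11]. Our momentum follows accelerated proximal point methods for monotone operators [12]. The barrier is that of Bubeck and Eldan [13], and the use of a Poincaré inequality to control its Hessian comes from [14]. Acceleration with Newton steps in small balls comes from [15], [16], and our acceptance rule is a randomized form of the momentum damping in [17]. We also use binary-tree release [18], [19], individual privacy accounting [20], and growing weights in the spirit of AdaGrad [21].

Section II states the problem and the facts we cite. Section III presents the algorithm and its privacy analysis. Section IV proves convergence, Section V compares round complexities, and Section VI concludes.

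Notations: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|h\|_S^2=h^TSh$. The map $\operatorname{proj}$ is the projection onto the unit ball. The symbol $\lesssim$ hides absolute constants that do not depend on the constants $C_1,C_2$ below, and $\tilde{\mathcal O}$ hides logarithms.

## II. Problem Setting and Preliminaries

### A. Problem Setting

A connected network has $N$ agents, and agent $i$ holds a dataset $D_i$ of public size $n_i$. A sample $j\in D_i$ has weight $\omega_j=1/(Nn_i)$ and a convex $V$-Lipschitz loss $\ell_j:\mathbb R^d\to\mathbb R$. The agents minimize
$$F(x)=\sum_j\omega_j\ell_j(x)+\frac\lambda2\|x\|^2,\qquad\lambda\ge0.\tag{1}$$
This is the objective of [1] with a ridge regularizer, divided by $N$. Any convex Lipschitz regularizer can be included in the losses. We assume that $F$ has a minimizer $x^*$ with $\|x^*\|\le R$, where $R$ is known.

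Let $\nu\le d$ be a public number with the following property. Every possible sample $j$ determines a subspace $E_j$ of dimension between $1$ and $\nu$, with orthogonal projection $\Pi_j$, such that $\ell_j(x)=\ell_j(\Pi_jx)$. The choice $\nu=d$ imposes no restriction.

Since $\lambda\|x^*\|\le V$, we may assume $\lambda R\le V$. Replacing $F(x)$ by $F(Rx)/(VR)$, we take $V=R=1$ and $\lambda\le1$, except in the statement of Theorem 2.

In one *round*, each agent publishes a message and all agents learn the average. Along a spanning tree, this takes a number of neighbor exchanges at most twice the network diameter, with no trusted server. Public random coins are available. As in [1], local subproblems are solved exactly. We write
$$\varsigma=\frac1N\Big(\sum_i\frac1{n_i^2\rho}\Big)^{1/2},$$
so that $\alpha=\varsigma\sqrt d$ when all $n_i=n$.

### B. Preliminaries

*1) Probabilistic Facts:* Linear images of log-concave distributions are log-concave. We use three further facts.

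- **(F1)** A centered real log-concave variable $X$ satisfies $\mathbb E|X|^3\lesssim(\mathbb EX^2)^{3/2}$ [22].
- **(F2)** If $Y\in\mathbb R^p$ is centered and log-concave with identity covariance, then $\operatorname{Var}\phi(Y)\lesssim\log(p+1)\,\mathbb E\|\nabla\phi(Y)\|^2$ for smooth $\phi$ (Klartag [23]).
- **(F3)** A vector in $\mathbb R^d$, or a $d\times d$ matrix, with independent $\mathcal N(0,\sigma^2)$ entries has norm at most $\sigma(2\sqrt d+t)$ with probability at least $1-e^{-t^2/2}$ [24].

*2) Differential Privacy:* Two collections of datasets are neighboring if one sample of one agent is replaced. The transcript consists of all published messages and public coins.

**Definition 1 ($\rho$-zCDP [25]).** *An algorithm is $\rho$-zCDP if, for all neighboring inputs and all $\tau>1$, the Rényi divergence of order $\tau$ between the two transcript distributions is at most $\tau\rho$.*

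This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy for all $\delta\in(0,1)$ [25]. The next lemma is a special case of the composition result in [20].

**Lemma 1.** *Suppose there are boundedly many messages, and message $t$ is conditionally Gaussian with covariance $\sigma_t^2I$, where $\sigma_t$ is determined by the past. Let $h_t$ be the difference of its conditional means under two neighboring inputs. If always $\sum_t\|h_t\|^2/(2\sigma_t^2)\le\rho$, then the algorithm is $\rho$-zCDP.*

*Proof.* Let $\mathcal L_t$ be the conditional likelihood ratio of message $t$. Under the second input, the conditional mean of $\mathcal L_t^\tau$ is $c_t=\exp(\tau(\tau-1)\|h_t\|^2/(2\sigma_t^2))$. Thus $\mathbb E\prod_t(\mathcal L_t^\tau/c_t)=1$, and $\mathbb E\prod_t\mathcal L_t^\tau\le e^{\tau(\tau-1)\rho}$. □

## III. Differentially Private Accelerated Method of Multipliers

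We first describe one *run* with $K$ iterations and budget $\rho$. Its parameters are
$$L=\log_2(2K),\qquad Q=\lceil2\log_2K\rceil,\qquad r=\sqrt{C_1/K},$$
$$m=C_2\big(\sqrt\nu L^2+K^2\varsigma\sqrt{d+L}\big),\qquad T=\frac m{\nu L}.\tag{2}$$
The absolute constant $C_1\ge1$ is fixed in Proposition 2, and $C_2$ is a sufficiently large absolute constant chosen after $C_1$. A run is executed only if $m<K^2$. Then $K$ is large, $3r\le1$, and $\log(\nu+1)\lesssim L$.

**Local Barrier.** Fix a sample and drop its index. For $\Theta=(\Lambda,-W)$ with $\Lambda\in E$ and $W>0$, define
$$\mathcal K=\{(y,s)\in E\times\mathbb R:\|y\|\le1,\ s\ge\ell(y)\},\qquad Z(\Theta)=T\ln\int_{\mathcal K}e^{\langle\Theta,X\rangle/T}dX.$$
The function $Z$ is smooth and convex. Let $X=(Y,Y')$ have the log-concave density proportional to the integrand, with $Y\in E$. The first three derivatives of $Z$ are the mean of $X$, its covariance divided by $T$, and its third central moment divided by $T^2$. Write
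$$\mu(\Theta)=\nabla Z(\Theta)=(y(\Theta),s(\Theta))\in\mathcal K,\qquad S(\Theta)=\operatorname{Cov}(Y)/T,$$
$$\Gamma(\Theta,\Theta')=\langle\Theta-\Theta',\mu(\Theta)-\mu(\Theta')\rangle\ge0.$$
For $b,W^+>0$, let $H(\Theta;b,W^+)=(I/b+W^+S(\Theta))^{-1}$ on $E$, extended by zero on $E^\perp$.

**Lemma 2.** *The following hold.*

*(a) $0\preceq H\preceq b\Pi$ and $W^+HSH\preceq H$. Changing $b$ to $b'$ changes $H$ by at most $\sqrt\nu|b-b'|$ in Frobenius norm.*

*(b) For $h_1,h_2,h_3\in E$, we have $|\nabla^3_\Lambda Z[h_1,h_2,h_3]|\lesssim T^{-1/2}\|h_1\|_S\|h_2\|_S\|h_3\|_S$.*

*(c) $\|H(\Theta;b,W^+)-H(\Theta';b,W^+)\|_F^2\lesssim b^2L\,\Gamma(\Theta,\Theta')/T$.*

*Proof.* Part (a) follows by diagonalizing $S$. Part (b) follows from Hölder's inequality and (F1).

For (c), put $\theta=\Theta'-\Theta$ and differentiate along $\Theta+t\theta$. Let $\bar Y=\operatorname{Cov}(Y)^{-1/2}(Y-\mathbb EY)$. For a symmetric matrix $M$ with $\|M\|_F=1$, (F2) gives $\operatorname{Var}(\bar Y^TM\bar Y)\lesssim L$. Hence
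$$\langle M,S^{-1/2}\dot SS^{-1/2}\rangle=\frac1T\operatorname{Cov}\big(\bar Y^TM\bar Y,\langle\theta,X\rangle\big)\lesssim\sqrt{L/T}\,\|\theta\|_{\nabla^2Z}.$$
Since $\dot H=-W^+H\dot SH$ and $W^+\|HS^{1/2}\|^2\le b$, we get $\|\dot H\|_F\lesssim b\sqrt{L/T}\,\|\theta\|_{\nabla^2Z}$. Integrate, and apply Cauchy–Schwarz with $\int_0^1\|\theta\|^2_{\nabla^2Z}\,dt=\Gamma(\Theta,\Theta')$. □

**Local Response.** The public state consists of a model $x$, a momentum point $v$ with $\|v\|\le1$, and a counter $a$. We put $W=1+a(a-1)/2$ and $W^+=W+a$. During every iteration $1\le a\le K$, and
$$\max\{a,a^2/4\}\le W\le W^+\le2a^2.$$
Each sample stores $\Lambda\in E$, a multiplier $z\in E$ with $\|z\|\le1$, and a proximal weight $\eta\ge m$. Its local copy of the model is $y(\Lambda,-W)$. Its *response* to a point $w\in\mathbb R^d$ is the solution $u=u(w)\in E$ of
$$\eta^\circ(u-z)+W^+y(\Lambda+au,-W^+)-Wy(\Lambda,-W)=a\Pi w.\tag{3}$$
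This is an implicit multiplier update for the constraint $y=\Pi x$. The left side is the gradient of a smooth strongly convex function of $u$. So the solution is unique and smooth in $(w,\eta^\circ)$, with Jacobian
$$Du(w)=H\big((\Lambda+au(w),-W^+);\,a/\eta^\circ,W^+\big).\tag{4}$$
The trial weight $\eta^\circ$ is the smallest number $\eta^\circ\ge\eta$ for which $\|u(v)-z\|\le8\sqrt K$. It exists because $\|y\|\le1$ forces $u(v)\to z$ as $\eta^\circ\to\infty$. It is held fixed during the iteration.

**Lemma 3.** *Let $\|w-v\|\le3r$.*

*(a) We have $\|u(w)\|\le13\sqrt K$ and $\|u(w)-z\|\le6K^2/\eta^\circ$. If $\eta^\circ>\eta$, then $\|u(w)-z\|\ge4$.*

*(b) If $\|\delta\|\le2r$, then $\|u(w+\delta)-u(w)-Du(w)\delta\|\le\delta^TDu(w)\delta/(128r)$.*

*Proof.* (a) By (4), $\|u(w)-u(v)\|\le3rK/m\le4\sqrt K$, which gives the first bound. If $\eta^\circ>\eta$, then $\|u(v)-z\|=8\sqrt K$ by continuity, which gives the last bound. Equation (3) gives $\eta^\circ\|u(w)-z\|\le2a+W^++W\le6K^2$.

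(b) Differentiate (3) twice. For a unit vector $e$, with $H=Du$, Lemma 2 gives
$$|\langle e,D^2u[\delta,\delta]\rangle|=aW^+|\nabla^3_\Lambda Z[H\delta,H\delta,He]|\lesssim a\sqrt{\frac{a/\eta^\circ}{W^+T}}\;\delta^TH\delta\lesssim\frac{\sqrt{K\nu L}}m\,\delta^TH\delta.$$
For large $C_2$, it follows that $\|D^2u[\delta,\delta]\|\le\delta^TH\delta/(128r)$. Thus $\varphi(t)=\delta^TDu(w+t\delta)\delta$ satisfies $|\varphi'|\le\varphi/64$, so $\varphi\le2\varphi(0)$ on $[0,1]$. Taylor's formula finishes the proof. □

**Private Release.** To *release* per-sample quantities $o_j$, agent $i$ publishes $n_i^{-1}(\sum_{j\in D_i}o_j+\zeta_i)$. The entries of $\zeta_i$ are fresh independent Gaussians of variance
$$\sigma_1^2=\frac{4C_0K}\rho\ \text{ for vectors},\qquad\sigma_2^2=\frac{4C_0K^2\nu L^3}{m^2\rho}\ \text{ for matrices},\tag{5}$$
where $C_0$ comes from Lemma 4. The network obtains $\sum_j\omega_jo_j$ plus noise of entrywise variance $\rho\varsigma^2\sigma_1^2$ or $\rho\varsigma^2\sigma_2^2$.

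Define
$$U(w)=\sum_j\omega_ju_j(w)+\lambda w.$$
Each iteration of Algorithm 1 approximately solves $w=v-\gamma(a/m)U(w)$. It doubles $\gamma$ until either $\gamma=1$ or $w$ has moved a distance $r$. The step is then accepted with probability $\gamma$.

---

**Algorithm 1** One run of PA-MM

Initialize $x=v=0$ and $a=W=1$. For every sample, set $\Lambda_j=z_j=0$, $\eta_j=m$ and $P_j^0=0$. Set $\hat P^0=0$. For $k=1,\dots,K$:

1. For each sample, put $\Theta_j=(\Lambda_j,-W)$, and compute $\eta_j^\circ$ and $P_j^k=H_j(\Theta_j;a/\eta_j,W^+)$.
2. Let $k^-$ be $k$ minus the largest power of two dividing $k$. Release $P_j^k-P_j^{k^-}$, and add the result to $\hat P^{k^-}$ to obtain $\hat P^k$.
3. Set $v_0=v$. For $q=0,1,\dots$, with $\gamma_q=2^{q-Q}$:
   - Release $\gamma_qu_j(v_q)$ and $\gamma_q(Du_j(v_q)-P_j^k)$, with results $\hat u$ and $\hat M$.
   - Put $\hat g_q=\frac am(\hat u+\gamma_q\lambda v_q)$ and $\hat J_q=\frac am(\hat M+\gamma_q\hat P^k+\gamma_q\lambda I)$.
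   - If $q=Q$ or $\|v_q-v\|\ge r$, set $(w,\gamma,\hat g)=(v_q,\gamma_q,\hat g_q)$ and go to Line 4.
   - Solve $(I+2\hat J_q)\delta=-(v_q-v+2\hat g_q)$. If the matrix is singular or $\|\delta\|>2r$, use $\delta=0$. Set $v_{q+1}=v_q+\delta$.
4. Set $v\leftarrow\operatorname{proj}(v-\hat g)$. Draw a public coin $\chi\in\{0,1\}$ with mean $\gamma$.
5. For each sample, put $u_j=u_j(w)$ and $\Theta_j^+=(\Lambda_j+au_j,-W^+)$. Summing over the visited $q$, compute
$$A_j=\eta_j^\circ\|u_j-z_j\|^2+\frac Wa\Gamma_j(\Theta_j^+,\Theta_j),\qquad B_j=a\sum_q\gamma_q^2\langle u_j(v_q)-u_j,v_q-w\rangle.$$
Set $\eta_j\leftarrow\eta_j+10^{-4}\big((\gamma+\chi)A_j+B_j\big)$.
6. If $\chi=1$, set $x\leftarrow(Wx+aw)/W^+$, $\Lambda_j\leftarrow\Lambda_j+au_j$ and $z_j\leftarrow\operatorname{proj}(u_j)$, and then $W\leftarrow W^+$ and $a\leftarrow a+1$.

The run outputs $x$. It *succeeds* if at least $K/2$ iterations have $\chi=1$.

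---

The full algorithm makes runs $p=1,2,\dots$ with $\lfloor K/2^p\rfloor$ iterations and budget $\rho/2^p$. It returns the output of the first successful run. If it reaches a run whose own parameters violate $m<K^2$, it returns $0$. This happens at the latest when the number of iterations is one.

On every transcript $\|v_q-v\|\le3r$ in Line 3, so Lemma 3 always applies. We now bound the total sensitivity.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property, for every sample and every transcript of a run. The squared norms of the vectors contributed by the sample sum to at most $C_0K$. The squared Frobenius norms of its matrices sum to at most $C_0K^2\nu L^3/m^2$.*

*Proof.* Within an iteration, write $u_q=u(v_q)$ and $\Theta_q=(\Lambda+au_q,-W^+)$. Subtract (3) at $w$ from (3) at $v_q$, and take the inner product with $u_q-u$. This gives
$$B=\sum_q\gamma_q^2\Big(\eta^\circ\|u_q-u\|^2+\frac{W^+}a\Gamma(\Theta_q,\Theta^+)\Big)\ge0.\tag{6}$$
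Let $\eta_k$ be the weight at the start of iteration $k$, and let $\Delta_k=\eta_{k+1}-\eta_k\ge0$. Then
$$\gamma A+B\lesssim\Delta_k,\qquad\sum_q\gamma_q^2\le2\gamma,\qquad\sum_k\frac{\Delta_k}{\eta_k\eta_{k+1}}\le\frac1m.\tag{7}$$

*Vectors.* Write $u_q=z+(u-z)+(u_q-u)$. By (6), (7) and Lemma 3(a),
$$\sum_q\gamma_q^2\|u_q\|^2\lesssim1+t_k,\qquad t_k=\min\{K,\Delta_k/\eta_k\}.$$
If $\eta_k\ge K^2$, the left side is $\mathcal O(1)$ by Lemma 3(a). Over the remaining iterations, telescoping gives $\prod_k(1+t_k)\le(1+K)^3$. By concavity, $t_k\le K\ln(1+t_k)/\ln(1+K)$, so these $t_k$ sum to at most $3K$. The total is $\mathcal O(K)$.

*Matrices in Line 3.* Let $\Sigma_k=\sum_q\gamma_q^2\|Du(v_q)-P^k\|_F^2$. Always $\Sigma_k\lesssim K^2\nu/\eta_k^2$. Hence the iterations with $\Delta_k>\eta_k$, in which the weight at least doubles, contribute $\mathcal O(K^2\nu/m^2)$.

For the other iterations, pass from $Du(v_q)$ to $P^k$ by changing $\Theta_q$ to $\Theta^+$, then $\Theta^+$ to $\Theta$, and then $\eta^\circ$ to $\eta_k$. The last change is nonzero only if $A\ge\eta_k$, by Lemma 3(a). Lemma 2, (6) and (7) give
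$$\Sigma_k\lesssim\frac{K^2}{\eta_k^2}\Big(\frac LT(\gamma A+B)+\frac{\nu\gamma A}{\eta_k}\Big)\lesssim\frac{K^2\nu L^2}m\cdot\frac{\Delta_k}{\eta_k^2}.$$
Here $\eta_{k+1}\le2\eta_k$, so by (7) these terms sum to $\mathcal O(K^2\nu L^2/m^2)$.

*Matrices in Line 2.* We have $\|P^1\|_F\le\sqrt\nu/m$. Pass from $P^k$ to $P^{k+1}$ in three steps.

- Changing the weight moves $P^k$ by at most $K\sqrt\nu(1/\eta_k-1/\eta_{k+1})$ in Frobenius norm.
- If $\chi=1$, then $\Gamma(\Theta^+,\Theta)\le4A/a\lesssim\Delta_k/a$. By Lemma 2(c), changing $\Theta$ at the new weight moves the matrix by $\mathcal O(\sqrt{KL\Delta_k/T}/\eta_{k+1})$.
- If $\chi=1$, then $a$ and $W^+$ grow by factors at most $1+2/a$. Each eigenvalue is at most $a/m$, so it moves by at most $2/m$.

By (7) and Cauchy–Schwarz, $\sum_k\sqrt{\Delta_k}/\eta_{k+1}\le\sqrt{K/m}$. Therefore
$$\sum_{k=1}^K\|P^k-P^{k-1}\|_F\lesssim KL\sqrt\nu/m.$$
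The intervals $(k^-,k]$ have at most $L$ different lengths, and those of equal length are disjoint. Thus $\sum_k\|P^k-P^{k^-}\|_F^2\lesssim K^2\nu L^3/m^2$. □

**Theorem 1.** *PA-MM is $\rho$-zCDP. It is therefore $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.*

*Proof.* Given the transcript, the state of a sample depends only on that sample. Replacing one sample therefore changes only its own contribution to each message, from $o$ to $o'$, say. Use $\|o-o'\|^2\le2\|o\|^2+2\|o'\|^2$, with the Frobenius norm for matrices. By Lemma 4 and (5), the vectors and the matrices of a run each contribute at most half of its budget to the sum in Lemma 1. The budgets of the runs sum to at most $\rho$. □

## IV. Convergence Analysis

We first analyze one run. A bar denotes the weighted average over samples, as in $\bar B=\sum_j\omega_jB_j$. The following lemma shows that the noisy Newton steps are accurate.

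**Lemma 5.** *In every iteration, with $v$ denoting the momentum point before Line 4,*
$$\mathbb E\|w-v+\hat g\|^2\le r^2/100,\qquad\mathbb E\bar B\le100mr^2.$$

*Proof.* Put $g_q=\gamma_q\frac amU(v_q)$, and write
$$\hat g_q=g_q+\xi_q,\qquad\hat J_q=\gamma_q\frac amDU(v_q)+\Xi_q.$$
The noise in $\hat P^k$ is a sum of at most $L$ independent release noises. By (5), (F3) and a union bound, with probability at least $1-K^{-10}$, all $q$ satisfy
$$\|\xi_q\|\lesssim\frac{K^{3/2}\varsigma\sqrt{d+L}}m\le\frac r{C_2},\qquad\|\Xi_q\|\lesssim\frac{K^2\varsigma\sqrt{d+L}\,\sqrt\nu L^2}{m^2}\le\frac1{C_2^2}.$$
For large $C_2$, on this event $\|\xi_q\|\le r/128$ and $\|\Xi_q\|\le1/256$. We show by induction that then
$$\|v_q-v+g_q\|\le r/16.\tag{8}$$
For $q=0$, this follows from $\|U(v)\|\le15\sqrt K$, $\gamma_0\le K^{-2}$ and $m\ge240$.

Suppose (8) holds at $q$ and the loop continues, so that $\|v_q-v\|<r$. Let
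$$G(h)=h-v+2\gamma_q\frac amU(h),\qquad J=DG(v_q)\succeq I.$$
Then $\|G(v_q)\|\le9r/8$, and the Newton equation reads $(J+2\Xi_q)\delta=-G(v_q)-2\xi_q$. Its matrix is invertible and $\|\delta\|\le2r$, so the step is taken. Moreover $\|G(v_q)+J\delta\|\le r/32$, which implies $\|J\delta\|\le2r$. Averaging Lemma 3(b) over the samples gives
$$\|G(v_q+\delta)-G(v_q)-J\delta\|\le\frac{\delta^TJ\delta}{128r}\le\frac r{32}.$$
Since $G(v_{q+1})=v_{q+1}-v+g_{q+1}$, this proves (8).

Let $g$ be the last $g_q$. On the same event $\|g_q\|\le4r$. Adding the nonnegative ridge term to $\bar B$ gives
$$\bar B\le m\sum_q\gamma_q\Big\langle g_q-\frac{\gamma_q}\gamma g,\;v_q-w\Big\rangle\le m\cdot2\cdot8r\cdot6r=96mr^2.$$
Off this event, we still have $\|g_q\|\le15K^{3/2}$. Hence $\|w-v+g\|^2$ and $\bar B/m$ are $\mathcal O(K^4r^2)$, and this case adds only $\mathcal O(K^{-6}r^2)$ to their expectations.

Finally, the exit test at index $q$ does not use the release at index $q$. So $\hat g-g$ has conditional mean zero given everything before that release. Its second moment is at most $(r/128)^2$ for large $C_2$. Both claims follow. □

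The next inequality holds on every transcript. In sums over $k$, each quantity takes its value in iteration $k$. The subscript "end" marks values at the end of the run.

**Proposition 1.** *There is an absolute constant $C_3$, independent of $C_1$ and $C_2$, such that every sample satisfies*
$$W_{\rm end}\big(\ell(x_{\rm end})-\ell(x^*)\big)\le\sum_k\chi a\langle u,w-x^*\rangle-\frac12\sum_k\chi A+2\eta_{\rm end}+C_3m.$$

*Proof.* Let $\mu^*=(\Pi x^*,\ell(x^*))\in\mathcal K$, $\Theta^0=(0,-1)$ and $\mu^0=(y^0,s^0)=\mu(\Theta^0)$. Under $\Theta^0$ we have $s^0=\mathbb E\ell(Y)+T$, so $\|\mu^0-\mu^*\|\le4+T\lesssim m$.

Fix $u^*\in E$ with $\|u^*\|\le1$. In an accepted iteration, let $\mu=(y,s)$ and $\mu^+=(y^+,s^+)$ be the means at $\Theta$ and $\Theta^+$. Put $\pi=(W^+y^+-Wy)/a$. By (3),
$$a\langle u,w-x^*\rangle=a\langle u,\pi-\Pi x^*\rangle+\eta^\circ\langle u-u^*,u-z\rangle+a\langle u^*,\Pi w-\pi\rangle.\tag{9}$$
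We sum each term over the accepted iterations.

*First term.* We have $\Theta^+-\Theta=(au,-a)$ and $(W^+\mu^+-W\mu)/a=\mu^++\frac Wa(\mu^+-\mu)$. Hence
$$a\langle u,\pi-\Pi x^*\rangle=W^+(s^+-\ell(x^*))-W(s-\ell(x^*))+\frac Wa\Gamma(\Theta^+,\Theta)+\langle\Theta^+-\Theta,\mu^+-\mu^*\rangle.$$
By convexity of $Z$, the last inner products sum to at least
$$\Psi=Z(\Theta_{\rm end})-Z(\Theta^0)-\langle\Theta_{\rm end}-\Theta^0,\mu^*\rangle.$$
Let $t=1/\|\Theta_{\rm end}\|\le1$. Lemma 3(a) gives $\ln(1/t)\lesssim L$. Restricting the integral defining $Z$ to $(1-t)\mu^*+t\mathcal K\subseteq\mathcal K$ gives
$$Z(\Theta_{\rm end})\ge(1-t)\langle\Theta_{\rm end},\mu^*\rangle+Z(t\Theta_{\rm end})-T(\nu+1)\ln(1/t).$$
Bounding $Z(t\Theta_{\rm end})$ below by the tangent at $\Theta^0$, we obtain
$$\Psi\ge\langle t\Theta_{\rm end}-\Theta^0,\mu^0-\mu^*\rangle-T(\nu+1)\ln(1/t)\ge-\mathcal O(m).$$
So the first terms of (9) sum to at least
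$$W_{\rm end}(s_{\rm end}-\ell(x^*))+\sum_k\chi\frac Wa\Gamma(\Theta^+,\Theta)-\mathcal O(m).$$

*Second term.* It equals
$$\frac{\eta^\circ}2\big(\|u-u^*\|^2-\|z-u^*\|^2\big)+\frac{\eta^\circ}2\|u-z\|^2.$$
If $\eta^\circ>\eta_k$, then Lemma 3(a) gives $\|u-u^*\|\ge2\ge\|z-u^*\|$. So replacing the first $\eta^\circ$ by $\eta_k$ cannot increase the expression. Neither can replacing $\|u-u^*\|$ by $\|\operatorname{proj}(u)-u^*\|$. The weights are nondecreasing and $\|z-u^*\|^2\le4$. Summation by parts shows that the second terms sum to at least
$$\frac12\sum_k\chi\eta^\circ\|u-z\|^2-2\eta_{\rm end}.$$

*Third term.* These terms telescope to $W_{\rm end}\langle u^*,\Pi x_{\rm end}-y_{\rm end}\rangle+\langle u^*,y^0\rangle$. All the bounds above hold for every $u^*$, so we may choose it to make the first inner product equal to $\|\Pi x_{\rm end}-y_{\rm end}\|$. Since $\mu_{\rm end}\in\mathcal K$ and $\ell$ is $1$-Lipschitz,
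$$s_{\rm end}+\|\Pi x_{\rm end}-y_{\rm end}\|\ge\ell(x_{\rm end}).$$
Adding the three bounds proves the proposition. □

**Proposition 2.** *Let $C_1=160(C_3+3)$. A run succeeds with probability at least $7/8$, and*
$$\mathbb E\big[(F(x_{\rm end})-F(x^*))\mathbf 1_{\rm success}\big]\le C_1m/K^2.$$

*Proof.* The point $x_{\rm end}$ is the weighted average of $0$, with weight one, and of the accepted points $w$, with weights $a$. By convexity,
$$W_{\rm end}\frac\lambda2\big(\|x_{\rm end}\|^2-\|x^*\|^2\big)\le\sum_k\chi a\langle\lambda w,w-x^*\rangle.$$
Add this to the weighted average of Proposition 1. With $\Phi=W_{\rm end}(F(x_{\rm end})-F(x^*))\ge0$, we get
$$\Phi\le\sum_k\chi a\langle U(w),w-x^*\rangle-\frac12\sum_k\chi\bar A+2\bar\eta_{\rm end}+C_3m.\tag{10}$$

The quantities $w$, $U(w)$ and $\bar A$ are determined before the coin is drawn, so $\mathbb E[\chi\bar A]=\mathbb E[\gamma\bar A]$. Line 5 and Lemma 5 therefore give
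$$2\,\mathbb E\bar\eta_{\rm end}\le2m+\frac12\,\mathbb E\sum_k\chi\bar A+\frac{Kmr^2}{50}.\tag{11}$$
In the same way, since $\hat g-g$ has conditional mean zero,
$$\mathbb E[\chi a\langle U(w),w-x^*\rangle]=m\,\mathbb E\langle\hat g,w-x^*\rangle.$$
For $v^+=\operatorname{proj}(v-\hat g)$, expanding $\|v-\hat g-x^*\|^2\ge\|v^+-x^*\|^2$ gives
$$2\langle\hat g,w-x^*\rangle\le\|v-x^*\|^2-\|v^+-x^*\|^2+\|w-v+\hat g\|^2-\|w-v\|^2.$$

Let $K'$ be the number of iterations with $\gamma<1$. Each of them has $\|w-v\|\ge r$. Sum the last inequality over $k$, and use Lemma 5, (10) and (11):
$$\mathbb E\Phi+\frac{mr^2}2\,\mathbb EK'\le(C_3+3)m+\frac{Kmr^2}{40}=\frac{C_1m}{32},$$
where we used $Kr^2=C_1$. Thus $\mathbb EK'\le K/16$.

Every iteration with $\gamma=1$ is accepted, so failure requires $K'>K/2$. By Markov's inequality, this has probability at most $1/8$. On success $W_{\rm end}\ge K^2/8$, and the second claim follows from $\mathbb E\Phi\le C_1m/32$. □

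We can now state the main result, in the original units.

**Theorem 2.** *Suppose the losses are convex and $V$-Lipschitz, and (1) has a minimizer with $\|x^*\|\le R$. For every integer $K\ge2$ and every $\rho>0$, PA-MM is $\rho$-zCDP and uses $\mathcal O(K\log K)$ rounds. Its output $\hat x$, known to all agents, satisfies*
$$\mathbb E[F(\hat x)-F(x^*)]\le C\,VR\left(\frac{\sqrt\nu\,\log^2K}{K^2}+\underbrace{\frac{\sqrt{d+\log K}}N\Big(\sum_{i=1}^N\frac1{n_i^2\rho}\Big)^{1/2}}_{\text{Privacy term}}\right),$$
*where $C$ is an absolute constant. One may take $\nu=d$ for general convex losses and $\nu=1$ for generalized linear losses.*

*Proof.* Privacy is Theorem 1. The runs have at most $K$ iterations in total, and each iteration uses at most $Q+2=\mathcal O(\log K)$ rounds.

Normalize $V=R=1$, and let $\mathcal E$ be the expression in the large parentheses. Let $K_p$ and $m_p$ be the parameters of run $p$. By (2), $m_p/K_p^2\lesssim C_24^p\mathcal E$.

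Condition on reaching run $p$. If it is executed, Proposition 2 bounds the expected error contributed by stopping there by $C_1m_p/K_p^2$. Otherwise the algorithm returns $0$, whose error is at most $1\le m_p/K_p^2$. Run $p$ is reached with probability at most $8^{-(p-1)}$. Hence
$$\mathbb E[F(\hat x)-F(x^*)]\lesssim C_1C_2\,\mathcal E\sum_{p\ge1}4^p8^{-(p-1)}\lesssim C_1C_2\,\mathcal E.\qquad\square$$

**Remark 1.** *Theorems 5 and 6 of [1] bound the objective at an average of unperturbed local iterates, with a privacy loss that increases with $K$. Theorem 2 concerns one common, publicly released model at a fixed total budget.*

**Remark 2.** *A closed convex constraint set $\mathcal X$ inside the ball of radius $R$ is covered with $\nu=d$. Take $\lambda=0$, add $V\operatorname{dist}(\cdot,\mathcal X)$ to each loss, and project the output onto $\mathcal X$. This only doubles the Lipschitz constant.*

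## V. Comparison of Round Complexities

This comparison is analytical, and no experiments are reported. Let all $n_i=n$ and $\alpha\le1/2$, and take $K$ of order $\nu^{1/4}\alpha^{-1/2}\log(\nu/\alpha)$. Theorem 2 then gives error $\mathcal O(VR\alpha\sqrt{1+(\log K)/d})$ in
$$\mathcal O\big(\nu^{1/4}\alpha^{-1/2}\log^2(\nu/\alpha)\big)$$
rounds. The table lists the rounds needed for nonsmooth losses, omitting logarithms. The results of [5], [6] are stated for population risk, and we quote them in the regime where the privacy term dominates.

| Method | Private | Rounds | At $\alpha=1/d$ |
|---|---|---|---|
| Smoothing with acceleration [5] | yes | $1/\alpha$ | $d$ |
| Cutting planes [6] | yes | $d$ | $d$ |
| Parallel gradient methods [8], [9] | no | $d^{1/3}\alpha^{-2/3}$ | $d$ |
| PA-MM, general convex losses | yes | $d^{1/4}\alpha^{-1/2}$ | $d^{3/4}$ |
| PA-MM, generalized linear losses | yes | $\alpha^{-1/2}$ | $d^{1/2}$ |

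For general losses, PA-MM improves on all the earlier entries when $d^{-3/2}\ll\alpha\ll d^{-1/2}$. Outside this range, one of the first two entries is at least as good. In the worst case over the dimension, the bound on the number of rounds falls from $\tilde{\mathcal O}((n\sqrt{N\rho})^{2/3})$ to $\tilde{\mathcal O}((n\sqrt{N\rho})^{1/2})$. For generalized linear losses, the improvement holds whenever $d^{-2}\ll\alpha\ll1$.

The gain is in rounds. Messages contain $d\times d$ matrices, and the local steps require moments of $\nu$-dimensional log-concave densities. For generalized linear losses, these are one-dimensional integrals.

## VI. Conclusion

We have shown that private distributed learning with general convex Lipschitz losses admits the rate $\tilde{\mathcal O}(\sqrt d/K^2)$ at a fixed privacy budget, with the privacy error of the best earlier methods. For generalized linear losses, the factor $\sqrt d$ in this rate disappears. We have not proved a matching lower bound on the number of rounds. Whether the same rates are possible with messages of length $\mathcal O(d)$ is also left open.
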